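# Linear Convergence of Approximate Composite Minimization using the Curvature of the Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approx Composite Minimization (ACM) repeatedly builds a model of a composite objective and minimizes it to a relative accuracy that may vary between steps. Karimireddy, Stich and Jaggi proved that on strongly convex problems it converges linearly, at a rate governed by the average accuracy. We prove their theorem, with the same constant, in two lines of inequalities. The argument applies strong convexity to the *model* and uses each of the four hypotheses once per step, which is the least possible. The same idea gives their linear primal-dual guarantee and the exact worst-case rate of ACM.

## 1 Introduction

Proximal gradient, coordinate and proximal Newton methods share one pattern: they i) replace the objective by a model that lies above it and ii) move to a point where the model is small. When the model contains curvature information, the second step is usually carried out only approximately.

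Karimireddy, Stich and Jaggi [7] analyze this pattern when step $t$ achieves a fraction $\Theta_t$ of the best possible model decrease. Their main result [7, Theorem 1] states that the iteration bound for exact steps grows only by the reciprocal of the average of the $\Theta_t$. The strong convexity of the smooth part and that of the regularizer both contribute to the rate.

The difficulty is to show that the best model decrease is a fixed fraction of the optimality gap. In [7] this follows from a lemma on jointly convex functions. The shortest earlier argument we know that reaches the same constant is due to Richtárik and Takáč [14]. We give a proof that needs no such lemma and uses one inequality fewer than [14] (Table 1).

Table 1: What each proof of the one-step contraction uses.

| Proof | Uses of strong convexity of $f$ | Points where $f$ is evaluated | Further tools |
|---|---|---|---|
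| [7] | one | $\mathbf x_t,\mathbf x_{t+1},\mathbf x^\star$ | joint convexity, partial minimization, a limit |
| [14], with inexact steps | two (tangent and secant) | these and an intermediate point | none |
| Section 4 | one | $\mathbf x_t,\mathbf x_{t+1},\mathbf x^\star$ | none |

**Paper outline and contributions.** Section 2 describes the earlier proofs and what we remove from them. Section 3 recalls the algorithm. Section 4 contains the complete proof of the main theorem, which depends only on the definitions in Sections 2 and 3. Section 5 derives the primal-dual guarantee, Section 6 gives the exact rate, and Section 7 concludes. These supplementary results are proved in the appendix.

## 2 Setup and Motivation

Consider the problem

$$\min_{\mathbf x\in\mathbb R^n}\ \big[F(\mathbf x)\overset{\rm def}=f(\mathbf x)+g(\mathbf x)\big],$$

with $f$ convex and differentiable, $g\colon\mathbb R^n\to\mathbb R\cup\{+\infty\}$ convex, and a minimizer $\mathbf x^\star$. Fix a matrix $M\succcurlyeq0$ and write $\|\mathbf u\|_M^2=\mathbf u^\top M\mathbf u$. The model at an iterate $\mathbf x_t\in\operatorname{dom}g$ is

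$$m_t(\mathbf u)\overset{\rm def}=\langle\nabla f(\mathbf x_t),\mathbf u\rangle+\tfrac12\|\mathbf u\|_M^2+g(\mathbf x_t+\mathbf u)-g(\mathbf x_t).\tag{1}$$

Let $\lambda_f$ and $\lambda_g$ be the strong convexity constants of $f$ and $g$ (Section 2.3), and put

$$m_t^\star\overset{\rm def}=\inf_{\mathbf u}m_t(\mathbf u),\qquad \delta_t\overset{\rm def}=F(\mathbf x_t)-F(\mathbf x^\star),\qquad \mathbf d_t\overset{\rm def}=\mathbf x^\star-\mathbf x_t,\qquad \rho\overset{\rm def}=\frac{\lambda_f+\lambda_g}{1+\lambda_g}.$$

### 2.1 Detours in the earlier proofs

Both earlier proofs establish $m_t^\star\le-\rho\,\delta_t$.

**Case A: Comparing two minima.** The proof in [7, Lemmas 2 and 9] compares the minima of two models with different curvature. It shows that a function of the form $h(\mathbf u)+V(\mathbf u)^2/\beta$ is jointly convex in $(\mathbf u,\beta)$, minimizes over $\mathbf u$, and extends the resulting convex function to $\beta=0$. This lemma is reused in [8].

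**Case B: Interpolating the objective.** The proof in [14, Section 7] follows a technique of Nesterov [12], variants of which are applied to inexact steps in [9, 13]. In our notation it reads

$$\begin{aligned}m_t(s\mathbf d_t)&\le F(\mathbf x_t+s\mathbf d_t)-F(\mathbf x_t)+\tfrac{(1-\lambda_f)s^2}{2}\|\mathbf d_t\|_M^2\\&\le-s\delta_t+\tfrac s2\big[(1-\lambda_f)s-(\lambda_f+\lambda_g)(1-s)\big]\|\mathbf d_t\|_M^2,\end{aligned}$$

and the bracket vanishes at $s=\rho$. This is already short, but it takes three inequalities. A tangent inequality for $f$ introduces the value $f(\mathbf x_t+s\mathbf d_t)$, a secant inequality for $f$ removes it again, and a secant inequality handles $g$.

### 2.2 A solution: interpolating the model

The intermediate value of $f$ is never needed. The model has curvature at least $1+\lambda_g$, and it overestimates the change in $F$ by at most a quadratic of curvature $1-\lambda_f$. The contraction factor is the ratio of these two numbers:

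$$1-\rho=\frac{1-\lambda_f}{1+\lambda_g}.\tag{2}$$

If we shrink the step $\mathbf d_t$ by the factor $\rho$, the gain from the curvature of the model therefore pays for its overestimate at $\mathbf x^\star$.

**Related literature.** The test point $\rho\mathbf d_t$ and the constant $\rho$ appear in [14]. For $\lambda_f=0$, our cancellation is the one in the dual ascent analysis of Shalev-Shwartz and Zhang [15]. For $\lambda_g=0$, it is a pointwise form of the monotonicity lemma of Karimi, Nutini and Schmidt [6], and a similar rescaling drives iterative refinement [1]. Describing a model by its curvature and its error is the viewpoint of Mairal [10]. For exact steps, it is standard to apply strong convexity of the model at its minimizer [2, Section 8.2]. Our contribution to Theorem 1 is the arrangement of these ideas, which obtains the full constant without either detour.

### 2.3 Notation and Definitions

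**Definition 1** ($M$-smoothness). *We call $f$ $M$-smooth if, for all $\mathbf x,\mathbf u$,*

$$f(\mathbf x+\mathbf u)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf u\rangle+\tfrac12\|\mathbf u\|_M^2.\tag{3}$$

**Definition 2** ($\lambda$-strong convexity). *We call $h$ $\lambda$-strongly convex if $h-\frac\lambda2\|\cdot\|_M^2$ is convex. Equivalently, for all $\mathbf a,\mathbf b\in\operatorname{dom}h$ and $s\in[0,1]$,*

$$h\big((1-s)\mathbf a+s\mathbf b\big)\le(1-s)h(\mathbf a)+sh(\mathbf b)-\tfrac{\lambda s(1-s)}2\|\mathbf b-\mathbf a\|_M^2.\tag{4}$$

For differentiable $h$ this is equivalent to the tangent inequality

$$h(\mathbf x+\mathbf u)\ge h(\mathbf x)+\langle\nabla h(\mathbf x),\mathbf u\rangle+\tfrac\lambda2\|\mathbf u\|_M^2,\tag{5}$$

which is the form stated in [7]. Definition 2 also covers nonsmooth $g$. As in [7], we take $\lambda_f\in[0,1]$ and $\lambda_g\ge0$, and $M$ may be singular.

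## 3 Approx Composite Minimization

ACM starts from $\mathbf x_0\in\operatorname{dom}g$ and sets $\mathbf x_{t+1}=\mathbf x_t+\Delta\mathbf x_t$, where $\Delta\mathbf x_t$ is any step of accuracy $\Theta_t$.

**Definition 3** ([7]). *A step $\Delta\mathbf x_t$ has accuracy $\Theta_t\in(0,1]$ if*

$$m_t(\Delta\mathbf x_t)-m_t^\star\le(1-\Theta_t)\big(m_t(\mathbf 0)-m_t^\star\big).$$

We write $\tilde\Theta_T=\frac1T\sum_{t=0}^{T-1}\Theta_t$ for the average over the $T$ steps that produce $\mathbf x_T$. (In [7, Theorem 1] this sum is indexed from $1$ to $T$.)

In terms of the model, the four hypotheses read as follows, for all $\mathbf u$ and all $s\in(0,1]$:

$$\begin{aligned}
&\text{(P1) smoothness of } f: && F(\mathbf x_t+\mathbf u)-F(\mathbf x_t)\le m_t(\mathbf u),\\
&\text{(P2) strong convexity of } f: && F(\mathbf x_t+\mathbf u)-F(\mathbf x_t)\ge m_t(\mathbf u)-\tfrac{1-\lambda_f}2\|\mathbf u\|_M^2,\\
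&\text{(P3) strong convexity of } g: && m_t(s\mathbf u)\le s\Big[m_t(\mathbf u)-\tfrac{(1+\lambda_g)(1-s)}2\|\mathbf u\|_M^2\Big],\\
&\text{(P4) accuracy}: && m_t(\Delta\mathbf x_t)\le\Theta_t\,m_t^\star.
\end{aligned}$$

Indeed, (P1) and (P2) are (3) and (5) with $g(\mathbf x_t+\mathbf u)-F(\mathbf x_t)$ added to both sides. By (1), the model is $(1+\lambda_g)$-strongly convex and $m_t(\mathbf 0)=0$. Hence (P3) is (4) with $\mathbf a=\mathbf 0$, and (P4) is Definition 3. By (P1) we have $-\delta_t\le m_t^\star\le0$, so $m_t^\star$ is finite and the iterates stay in $\operatorname{dom}g$.

## 4 Convergence Analysis

We begin with the strongly convex case, which is the main theorem of [7].

**Theorem 1** ([7, Theorem 1]). *Let $f$ be $M$-smooth, and let $f$ and $g$ be $\lambda_f$- and $\lambda_g$-strongly convex with $\lambda_f+\lambda_g>0$. Then ACM satisfies $\delta_T\le e^{-\rho T\tilde\Theta_T}\delta_0$. In particular, $F(\mathbf x_T)-F(\mathbf x^\star)\le\epsilon$ whenever*

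$$T\ge\frac{1+\lambda_g}{(\lambda_f+\lambda_g)\tilde\Theta_T}\log\left(\frac{F(\mathbf x_0)-F(\mathbf x^\star)}{\epsilon}\right).$$

*Proof.* Apply (P3) with $s=\rho\in(0,1]$, simplify by (2), and then apply (P2):

$$m_t^\star\ \le\ m_t(\rho\mathbf d_t)\ \le\ \rho\Big[m_t(\mathbf d_t)-\tfrac{1-\lambda_f}2\|\mathbf d_t\|_M^2\Big]\ \le\ -\rho\,\delta_t.\tag{6}$$

By (P1), (P4) and (6),

$$\delta_{t+1}\ \le\ \delta_t+m_t(\Delta\mathbf x_t)\ \le\ \delta_t+\Theta_tm_t^\star\ \le\ (1-\rho\Theta_t)\,\delta_t\ \le\ e^{-\rho\Theta_t}\delta_t.\tag{7}$$

Iterate over $t=0,\dots,T-1$. □

**Remark 1** (Randomized solvers). *The proof in [7] also allows (P4) to hold only in conditional expectation given the past. Inequality (6) does not involve the step, so (7) then holds in conditional expectation. For deterministic $\Theta_t$, the tower rule gives Theorem 1 for $\mathbb E[\delta_T]$. If each $\Theta_t$ is chosen from the past, it gives $\mathbb E[e^{\rho T\tilde\Theta_T}\delta_T]\le\delta_0$.*

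**Remark 2** (Weaker assumptions). *We used (5) only from $\mathbf x_t$ to $\mathbf x^\star$, a condition known as quasi-strong convexity [11]. It does not imply the secant inequality for $f$ used in Case B, even along segments that end at $\mathbf x^\star$. Appendix A.1 gives an example.*

The contraction (7) uses one instance of each of (P1)–(P4). No derivation from these hypotheses can use fewer instances, because it would have to omit a hypothesis altogether.

**Lemma 3.** *Fix $0<\lambda_f<1$ and $\lambda_g>0$. For each of the four hypotheses, there is a run on a convex quadratic problem that satisfies the other three and violates the conclusion of Theorem 1.*

Shrinking the step by a different factor handles the general convex case.

**Theorem 2.** *Let $f$ be $M$-smooth, and suppose $\|\mathbf y-\mathbf x^\star\|_M^2\le D$ whenever $F(\mathbf y)\le F(\mathbf x_0)$. Then $\delta_T\le\epsilon$ whenever*

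$$T\ge\frac1{\tilde\Theta_T}\left(\frac{2D}\epsilon+\log\frac{\delta_0}\epsilon\right).$$

**Remark 4.** *The logarithm accounts for an initial linear phase, as in [9]. It is absent from [7, Theorem 2], but some dependence on $\delta_0$ is necessary. Appendix A.1 gives a counterexample to that statement and to its primal-dual version [7, Theorem 4] as printed.*

## 5 Primal-Dual Guarantees

For a data matrix $A$, consider the pair of objectives

$$\mathcal O_A(\boldsymbol\alpha)=f(A\boldsymbol\alpha)+g(\boldsymbol\alpha),\qquad\mathcal O_B(\mathbf w)=f^*(\mathbf w)+g^*(-A^\top\mathbf w),$$

where $^*$ denotes the Fenchel conjugate. We run ACM on $F=\mathcal O_A$, with smooth part $\boldsymbol\alpha\mapsto f(A\boldsymbol\alpha)$. The duality gap is $G_t=\mathcal O_A(\boldsymbol\alpha_t)+\mathcal O_B(\nabla f(A\boldsymbol\alpha_t))$.

**Theorem 3.** *Suppose that $\boldsymbol\alpha\mapsto f(A\boldsymbol\alpha)$ and $g$ satisfy the assumptions of Theorem 1 with $\lambda_g>0$. Then $G_T\le\epsilon$ whenever*

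$$T\ge\frac1{\rho\tilde\Theta_T}\log\left(\frac{(1+\lambda_g)\,\delta_0}{\lambda_g\,\epsilon}\right).$$

**Remark 5.** *This implies [7, Theorem 3], whose bound has an extra factor $1/\Theta_T$ inside the logarithm and is infinite for $\lambda_g=0$. The comparison of $G_t$ with $\delta_t$ that we use is known [5, 15]. Here it is one more instance of (P3).*

## 6 Extension to the Exact Rate

Inequality (7) discards the amount by which the model overestimates $F$ at the new iterate. Interpolating the model a second time, now between $\mathbf x_{t+1}$ and $\mathbf x^\star$, lets us bound that amount from below.

**Theorem 4.** *Under the assumptions of Theorem 1,*

$$\delta_{t+1}\le\Big(1-\rho\big(1-\sqrt{1-\Theta_t}\,\big)\Big)^2\delta_t.$$

*For all admissible $\lambda_f$, $\lambda_g$ and $(\Theta_t)_t$, there is a run on a one-dimensional quadratic problem with equality at every step.*

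For exact steps the factor is $(1-\rho)^2$, the rate of Taylor, Hendrickx and Glineur [16], recently extended to Polyak–Łojasiewicz objectives in [3]. For $g=0$ and a restricted range of errors, the factor appears in [4]. We are not aware of an earlier statement for composite problems and arbitrary accuracy.

## 7 Concluding Remarks

The linear rate of ACM follows from comparing the curvature of the model with the size of its error. Compared with [7], this removes the auxiliary convex analysis entirely. Compared with [14], the saving is smaller: one inequality and one evaluation point of $f$. By Lemma 3, no further use of a hypothesis can be removed.

## A Additional Proofs

### A.1 Convergence of $F(\mathbf x)$

**Example for Remark 2.** Let $n=1$, $g=0$ and $f(x)=x^2(2+\sin\theta)$, where $\theta=\sqrt2\log|x|$ and $f(0)=0$. Then $f$ is continuously differentiable and $x^\star=0$. For $x\ne0$,

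$$f''(x)=4+3\sqrt2\cos\theta\le9,\qquad xf'(x)-f(x)=x^2\big(2+\sin\theta+\sqrt2\cos\theta\big)\ge(2-\sqrt3)x^2\ge\tfrac14x^2.$$

Thus (3) holds with $M=9$, and (5) holds from every $x$ to $x^\star$ with $\lambda_f=1/18$. The proof of Theorem 1 applies unchanged. Since $3\sqrt2>4$, the function $f$ is not convex on any nontrivial segment ending at $x^\star$.

**Proof of Lemma 3.** Take $n=1$, $M=1$, $x_0=1$, $f(x)=\frac a2x^2$ and $g(x)=\frac b2x^2$, and put $r=\frac{a+b}{1+b}$. Then $m_t(u)-m_t^\star=\frac{1+b}2(u+rx_t)^2$. For $\gamma\in(0,1]$, the step $\Delta x_t=-\gamma rx_t$ therefore gives

$$\Theta_t=1-(1-\gamma)^2,\qquad\delta_{t+1}=(1-\gamma r)^2\delta_t.\tag{8}$$

As $\gamma\to0$, this contraction factor is $1-2\gamma r+O(\gamma^2)$, while $e^{-\rho\Theta_t}=1-2\gamma\rho+O(\gamma^2)$. So the conclusion of Theorem 1 fails for small $\gamma$ whenever $r<\rho$. We drop each hypothesis in turn.

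1. *Smoothness.* Take $(a,b)=(2+\lambda_g,\lambda_g)$ and $\gamma=1$. Then $r=2$ and $\delta_{t+1}=\delta_t$.
2. *Strong convexity of $f$.* Take $(a,b)=(0,\lambda_g)$, for which $r<\rho$.
3. *Strong convexity of $g$.* Take $(a,b)=(\lambda_f,0)$, for which $r<\rho$.
4. *Accuracy.* Take $(a,b)=(\lambda_f,\lambda_g)$ and $\Delta x_t=0$. □

**Proof of Theorem 2.** By (P1) and (P4), $\delta_{t+1}\le\delta_t+\Theta_tm_t^\star\le\delta_t$, and hence $\|\mathbf d_t\|_M^2\le D$. We may assume $\delta_T>0$. For $t<T$, apply (P3) and (P2) with $\lambda_f=\lambda_g=0$ and $s=\delta_t/(\delta_t+D)$:

$$m_t^\star\le m_t(s\mathbf d_t)\le-s\delta_t+\frac{s^2D}2=-\frac{\delta_t^2(2\delta_t+D)}{2(\delta_t+D)^2}\le-\frac{\delta_t^2}{\delta_t+2D}.$$

The last step uses $(2\delta+D)(\delta+2D)\ge2(\delta+D)^2$. The function $\phi(\delta)=\log\delta-2D/\delta$ is increasing and concave, with $\phi'(\delta)=(\delta+2D)/\delta^2$. Therefore

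$$\phi(\delta_{t+1})\le\phi(\delta_t)+\phi'(\delta_t)\,\Theta_tm_t^\star\le\phi(\delta_t)-\Theta_t.$$

Summing gives $\phi(\delta_T)\le\log\delta_0-T\tilde\Theta_T\le\phi(\epsilon)$, so $\delta_T\le\epsilon$. □

**Example for Remark 4.** Take $n=1$, $M=1$, $f=0$, $g(x)=K|x-1|$ with $K\ge1$, and $x_0=0$. Then $D=1$. For $x_t\in[0,1]$, the model is minimized at $u=1-x_t$. By convexity, half of this step has accuracy $\frac12$, and taking it at every iteration gives $\delta_T=K2^{-T}$.

For $\epsilon=1$, the condition $T>2D/(\tilde\Theta_T\epsilon)$ of [7, Theorem 2] holds at $T=5$. Yet $\delta_5=2$ when $K=64$. With $A=1$, the same run contradicts [7, Theorem 4] for large $K$. The iteration bound there does not depend on $K$, while the duality gap at any fixed average of the iterates is a positive multiple of $K$.

### A.2 Primal-dual convergence

**Proof of Theorem 3.** Let $\mathbf w=\nabla f(A\boldsymbol\alpha_t)$. Convexity of $f$ gives $f(A\boldsymbol\alpha_t)+f^*(\mathbf w)=\langle\mathbf w,A\boldsymbol\alpha_t\rangle$. Writing out $g^*$, we obtain

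$$-G_t=\inf_{\mathbf u}\big[\langle A^\top\mathbf w,\mathbf u\rangle+g(\boldsymbol\alpha_t+\mathbf u)-g(\boldsymbol\alpha_t)\big]=\inf_{\mathbf u}\big[m_t(\mathbf u)-\tfrac12\|\mathbf u\|_M^2\big].$$

Apply (P3) with $s=\lambda_g/(1+\lambda_g)$, so that $(1+\lambda_g)(1-s)=1$, and take the infimum over $\mathbf u$. This yields $-\delta_t\le m_t^\star\le-sG_t$. Hence $G_T\le\delta_T/s$, and Theorem 1 completes the proof. □

### A.3 The exact rate

**Proof of Theorem 4.** A step of accuracy $1$ also has every smaller accuracy, so by continuity we may assume $\Theta_t<1$. We drop the index $t$ from $m_t$, $m_t^\star$ and $\mathbf d_t$, write $\Delta=\Delta\mathbf x_t$, and set

$$\eta=\sqrt{1-\Theta_t},\qquad k=1-\rho+\eta\rho,\qquad\tau=\frac{\eta\rho}k,\qquad e=m(\Delta)-m^\star,\qquad Q=\frac{1-\lambda_f}{2k}\|\mathbf d-\Delta\|_M^2.$$

Then $k\in(0,1)$ and $\tau\in(0,1]$, and (2) gives $(1+\lambda_g)(1-\tau)=(1-\lambda_f)/k$. Inequality (4) for $m$, between $\Delta$ and $\mathbf d$ with weight $\tau$, shows that $m^\star\le m(\Delta)+\tau[m(\mathbf d)-m(\Delta)-Q]$. Equivalently,

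$$Q\le m(\mathbf d)-m(\Delta)+e/\tau.\tag{9}$$

Next consider the error of the model,

$$E(\mathbf u)=f(\mathbf x_t)+\langle\nabla f(\mathbf x_t),\mathbf u\rangle+\tfrac12\|\mathbf u\|_M^2-f(\mathbf x_t+\mathbf u).$$

It is nonnegative by (3), and $-E$ satisfies (4) with $\lambda=\lambda_f-1$. Write $\Delta=k\mathbf z+(1-k)\mathbf d$, so that $\mathbf d-\mathbf z=(\mathbf d-\Delta)/k$. Applying (4) to $-E$ between $\mathbf z$ and $\mathbf d$, and using $E(\mathbf z)\ge0$, gives

$$E(\Delta)\ge(1-k)\big[E(\mathbf d)-Q\big]\ge(1-k)\big[\delta_t+m(\Delta)-e/\tau\big].$$

The second inequality uses (9) and $E(\mathbf d)=m(\mathbf d)+\delta_t$. Since $(1-k)/\tau=k(1-\eta)/\eta$, it follows that

$$\delta_{t+1}=\delta_t+m(\Delta)-E(\Delta)\le k\big[\delta_t+m(\Delta)\big]+\frac{1-k}\tau\,e=k\Big[\delta_t+m^\star+\frac e\eta\Big].$$

Definition 3 says that $e\le-\eta^2m^\star$. Together with (6), this gives

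$$\delta_{t+1}\le k\big[\delta_t+(1-\eta)m^\star\big]\le k\big[1-(1-\eta)\rho\big]\delta_t=k^2\delta_t.$$

For equality, use (8) with $(a,b)=(\lambda_f,\lambda_g)$ and $\gamma=1-\sqrt{1-\Theta_t}$ at step $t$. □
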